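\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{The Price of a Small Feasibility Margin in Online Assignment\\ with Two-sided Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much revenue must be lost when $T$ i.i.d.\ requests are assigned online to resources with hard lower and upper bounds. Zhang et al.\ (2021) introduced a measure of feasibility $\xi$ for such problems and bounded the loss by a quantity proportional to $1/\xi$. We show that for guaranteed delivery, where a served request consumes one unit of one resource, the minimax regret is $\Theta(\sqrt T\,\xi^{-3/4})$. More generally, if the amounts consumed lie in $[1-\kappa,1]$, it is
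\[
\Theta\Big(\sqrt T\,\Big(\xi^{-3/4}+\xi^{-1}\sqrt{(1-\xi/\kappa)_+}\Big)\Big)
\]
for small $\xi$ and all $T$ above a polynomial in $1/\xi$, with absolute constants and no logarithmic factors. The exponent thus moves from $3/4$ to $1$ just as the spread $\kappa$ passes the measure of feasibility. The lower bounds hold even when the distribution is known and the benchmark is the hindsight optimum. The matching algorithm knows neither the distribution nor $\xi$ nor $\kappa$, and it meets all constraints exactly with high probability.
\end{abstract}

\section{Introduction}

In online resource allocation, requests arrive one at a time, and each is served through a channel that earns revenue and consumes resources. Many applications bound the total consumption from below as well as from above. A publisher owes each advertiser a contracted number of impressions, and a retail platform owes each carrier a minimum number of orders. A capacity can always be respected by refusing requests. A lower bound can be met only if suitable requests arrive.

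\citet{zhang} quantify this difficulty by a \emph{measure of feasibility} $\xi^*$. With consumptions scaled to $[0,1]$, it is the largest $\xi$ such that the expected problem stays feasible when every lower bound is raised by $\xi T$. Suppose that there are $K$ resources and that one request accounts for at most a fraction $O(\varepsilon^2/\ln(K/\varepsilon))$ of the relevant totals. For $\xi^*$ above a constant multiple of $\sqrt\varepsilon$, their algorithms are feasible and $(1-O(\varepsilon/\xi^*))$-competitive with probability $1-\varepsilon$. They describe this as nearly optimal by comparison with the lower bound of \citet{devanur}. That bound concerns capacities alone and does not involve $\xi^*$.

We ask how far the dependence on $\xi^*$ can be improved. We consider channels that use one resource each, as in the two applications above, and let $\kappa\in[0,1]$ be such that all positive consumptions lie in $[1-\kappa,1]$. Counting impressions or orders is the case $\kappa=0$. The answer is given by
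\begin{equation}\label{eq:Phi}
\Phi(\xi,\kappa)=\xi^{-3/4}+\xi^{-1}\sqrt{\theta(\xi,\kappa)},\qquad
\theta(\xi,\kappa)=(1-\xi/\kappa)_+,\qquad \theta(\xi,0)=0 .
\end{equation}
Our results are the following.
\begin{enumerate}
\item We construct unit-consumption instances with $\xi^*=\Theta(\xi)$ on which every online algorithm, with constant probability, violates a constraint or loses $\Omega(\sqrt T\xi^{-3/4})$ against both the expected problem and the hindsight optimum (Theorem~\ref{thm:ladder}).
\item We show where the factor $1/\xi$ becomes necessary. One resource forces a loss of $\Omega(\sqrt{\theta T}/\xi)$ whenever this is the larger term, so a spread of $\kappa=1.01\xi$ already gives $\Omega(\sqrt T/\xi)$ (Theorem~\ref{thm:spread}). Against the expected problem, so do unit consumptions with two resources per channel (Proposition~\ref{prop:pairs}).
\item We give an algorithm with regret $O(\sqrt T\,\Phi(\xi,\kappa))$ whose only parameter is the failure probability (Theorem~\ref{thm:alg}). The minimax regret is therefore $\Theta(\sqrt T\,\Phi(\xi,\kappa))$. For unit consumption and at most $K$ resources it is $\Theta(\sqrt T\min\{K^{3/2},\xi^{-3/4}\})$ (Theorem~\ref{thm:main}).
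\end{enumerate}

\section{Related Works}

With capacities only, the optimal competitive ratio under stochastic arrivals is $1-\Theta(\sqrt{\ln(2K)/B})$, where $B$ is the smallest capacity \citep{kleinberg,awy,kesselheim,devanur}. Our algorithm is built on that of \citet{kesselheim}, who solve a scaled linear program on the requests seen so far and follow its solution on the current request. We also use their method of exposing the requests backwards in time.

Most works that allow lower bounds also allow them to be violated or replace them by penalties. \citet{gupta} obtain approximately feasible solutions of stable packing/covering programs. \citet{ad} bound the distance to the feasible set, \citet{lobos} bound the expected violation, and \citet{balseiro} use a regularizer. Recently \citet{chiefari} obtained $\widetilde O(\sqrt T)$ regret without knowing the Slater margin, with a violation bound inversely proportional to that margin. For advertising contracts, \citet{vee} compute allocation plans from a forecast, and \citet{abolhassani} study the effect of surplus supply. The work closest to ours is \citet{zhang}, whose model and measure of feasibility we adopt.

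Lower bounds of order $\sqrt T$ divided by the Slater margin are known for constrained Markov decision processes with bandit feedback \citep{stradi}, and \citet{zuo} show that this dependence is tight there. Those bounds come from having to learn the constraints. Ours hold for a known distribution with full information. To our knowledge, neither the exponent $3/4$ nor the transition at $\kappa=\xi$ has appeared before.

Two further ideas are borrowed. A rare request type of intermediate value is the usual way to force $\sqrt T$ regret in the multisecretary problem \citep{arlotto,besbes}, and Lemma~\ref{lem:commit} is a version of that argument. The count that bounds the largest dual price by the square root of the sum of the prices is in the spirit of the trade-off between the length and the number of augmenting paths in \citet{hk}.

\section{Preliminaries and Assumptions}

\subsection{The Allocation Framework}

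There are $K$ resources, a finite set $\mathcal J$ of request types and a finite set $\mathcal I$ of channels. Serving type $j$ through channel $i$ earns $w_{ij}\ge0$ and consumes $a_{ijk}\ge0$ of resource $k$. We scale so that the largest revenue and the largest consumption of each resource equal $1$. The channel $\perp\in\mathcal I$ earns and consumes nothing, and a channel that is unavailable to a type is a copy of $\perp$. The \emph{load} of resource $k$ is its total consumption over the $T$ requests. It must lie in $[L_k,U_k]$, where $L_k\ge0$. Write $\ell_k=L_k/T$ and $u_k=U_k/T$.

For a distribution $\mu$ on $\mathcal J$ and $b\in\mathbb R^K$, let
\begin{equation}\label{eq:LP}
\begin{aligned}
V_\mu(b)=\max_{x\ge0}\ &\sum_{i,j}\mu_jw_{ij}x_{ij}\\
\text{s.t.}\ & b_k\le\sum_{i,j}\mu_ja_{ijk}x_{ij}\le u_k\quad\forall k,\qquad \sum_ix_{ij}=1\quad\forall j .
\end{aligned}
\end{equation}
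We call $b$ \emph{$\mu$-feasible} if these constraints have a solution.

\begin{assumption}\label{as:iid}
The requests are independent with common distribution $p$. The algorithm knows $T$, $L$ and $U$. It sees all revenues and consumptions of a request on arrival and then chooses a channel irrevocably.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
The measure of feasibility $\xi^*=\max\{z:\ell+z\one\text{ is $p$-feasible}\}$ is at least $\xi>0$.
\end{assumption}

\begin{assumption}[Spread]\label{as:spread}
For each pair $(i,j)$, at most one $a_{ijk}$ is positive, and every positive $a_{ijk}$ is at least $1-\kappa$.
\end{assumption}

Let $\mathcal C(T,\xi,\kappa)$ be the class of instances satisfying Assumptions~\ref{as:iid}--\ref{as:spread}. Every such instance has
\begin{equation}\label{eq:basic}
u_k\ge\ell_k+\xi,\qquad \sum_k(\ell_k+\xi)\le1,\qquad K\le1/\xi .
\end{equation}

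\subsection{Benchmarks}

The benchmark of \citet{zhang} is the value $W_0=TV_p(\ell)$ of the expected problem. We also use the hindsight optimum $W_R$, the largest revenue of a feasible integral allocation of the realized requests, with $W_R=0$ if there is none. Let $\ALG$ be the algorithm's revenue if its allocation is feasible and $0$ otherwise, so that $\ALG\le W_R$ always. The minimax regret is
\[
\mathcal R(T,\xi,\kappa)=\inf_{\text{algorithms}}\ \sup_{\mathcal C(T,\xi,\kappa)}\big(W_0-\E[\ALG]\big).
\]
All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are absolute. The probabilistic tools we cite are stated in Appendix~\ref{app:conc}.

\section{Lower Bounds for Online Allocation with Two-sided Constraints}\label{sec:lower}

In this section, we give three constructions, allowing progressively more general consumption. Throughout, $c$ and $\xi_0$ are sufficiently small positive constants, $C$ is a sufficiently large constant, and
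\[
0<\xi\le\xi_0,\qquad T\ge C\xi^{-2}.
\]
All instances have $U_k=T$, so only the lower bounds matter. The algorithms may be randomized and may know $p$.

\subsection{With Unit Consumption}

\emph{\textbf{High-level Overview:}}
\begin{enumerate}
\item We arrange $2m$ resources in a \emph{ladder}. Moving a unit of load one step up costs one unit of revenue, so replacing a unit taken from height $i$ costs $i$.
\item We add $m$ further resources, the \emph{leaves}. The lower bound of a leaf equals the expected supply of its own requests, which is of order $T/m$. With constant probability it falls short by about $\sigma\approx\sqrt{T/m}$.
\item A leaf can be refilled from the top of the ladder, or at half the cost from the middle. The cheap refills are rare, so they must be accepted or declined before the shortfall is known. Each leaf then causes regret of order $m\sigma$.
\item Supplying a margin of $\xi T$ to every resource moves about $m\xi T$ units up the ladder, and each step can carry about $T/m$. This permits $m\approx\xi^{-1/2}$, and the total regret is $m^2\sigma\approx\sqrt T\xi^{-3/4}$.
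\end{enumerate}

The third step rests on the following lemma, proved in Appendix~\ref{app:commit}.

\begin{lemma}\label{lem:commit}
There are constants $p_0,s_0>0$ with the following property. Let $N$ count the requests in a fixed set of types of probability $\pi$, and let $\sigma=\sqrt{\pi(1-\pi)T}$. Let $B$ count the requests of a type of probability $s/T$, called bargains. Suppose $\sigma,s\ge s_0$, and put
\[
\Delta=\big\lceil s(\pi T-N)/\sigma\big\rceil_+,\qquad y^*=\min\{B,\Delta\},\qquad F^*=y^*+2(\Delta-y^*).
\]
If an online rule accepts $y$ of the bargains, then $\PP(|y-y^*|\ge s/8)\ge p_0$. Moreover,
\begin{equation}\label{eq:cost}
y+2z\ge F^*+|y-y^*|\qquad\text{whenever } z\ge0\text{ and }y+z\ge\Delta .
\end{equation}
\end{lemma}

Let $m=\lfloor(72\xi)^{-1/2}\rfloor$, $\pi=1/(8m)$ and $s=\sigma=\sqrt{\pi(1-\pi)T}$. Then $9m\xi\le\pi$ and $s\le\xi T$. The \emph{ladder instance} has ladder resources $0,1,\dots,2m$, has $m$ leaves, and has the following types. The three middle rows are repeated for each leaf $k$. Every listed channel consumes one unit of the resource named.

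\begin{center}
\begin{tabular}{llll}
\toprule
Type & Probability & First channel & Second channel\\
\midrule
rung $i$, $1\le i\le2m$ & $2\pi$ & ladder $i$ (``up''), revenue $0$ & ladder $i-1$, revenue $1$\\
own request of $k$ & $\pi$ & leaf $k$, revenue $0$ & none\\
backup of $k$ & $2\xi$ & ladder $2m$, revenue $0$ & leaf $k$, revenue $0$\\
bargain of $k$ & $s/T$ & ladder $m$, revenue $0$ & leaf $k$, revenue $0$\\
filler & the rest & ladder $0$, revenue $1$ & none\\
\bottomrule
\end{tabular}
\end{center}

The filler has probability at least $3/8-3m\xi\ge1/4$. The \emph{baseline} solution splits each rung type equally between its two channels and sends every other type to its first channel. Ladder resource $0$ has lower bound $0$. The lower bound of every other resource is its expected load under the baseline.

\begin{theorem}\label{thm:ladder}
The ladder instance belongs to $\mathcal C(T,\xi,0)$, has at most $\xi^{-1/2}$ resources, and has $\xi^*\le3\xi$. On it, every online algorithm satisfies
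\[
\PP\Big(\ALG\le\min\{W_0,W_R\}-c\sqrt T\,\xi^{-3/4}\Big)\ge c .
\]
\end{theorem}
The proof is given in Appendix~\ref{app:ladder}.

\subsection{With Nearly Equal Consumption}

When $\kappa>\xi$, the whole margin can come from choosing slightly heavier channels for the same requests. One extra unit of load then costs about $1/\kappa$, and no ladder is needed. To provide the margin, a fraction $\xi/\kappa$ of the requests must be able to use the resource. The number of such requests has variance of order $\theta T$ when $\theta\le1/2$. This explains the second term of \eqref{eq:Phi}, which is the larger one exactly when $\theta\ge\sqrt\xi$.

\begin{theorem}\label{thm:spread}
Suppose $\theta=\theta(\xi,\kappa)\ge\sqrt\xi$. There is an instance in $\mathcal C(T,\xi,\kappa)$ with one resource and $\xi^*=\xi$ on which every online algorithm satisfies
\[
\PP\Big(\ALG\le\min\{W_0,W_R\}-c\sqrt{\theta T}/\xi\Big)\ge c .
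\]
\end{theorem}
The proof is given in Appendix~\ref{app:spread}.

\subsection{With Two Resources per Channel}

The exponent $3/4$ also needs the other half of Assumption~\ref{as:spread}. If a channel may use two resources, the cost of a unit can double at each step of a ladder.

\begin{proposition}\label{prop:pairs}
There is an instance with $\xi^*\ge\xi$, $O(\ln(1/\xi))$ resources, all $a_{ijk}\in\{0,1\}$ and at most two resources per channel, for which $\PP(W_R\le W_0-c\sqrt T/\xi)\ge1/4$.
\end{proposition}
The proof is given in Appendix~\ref{app:pairs}. This bound is against $W_0$ only.

\section{A Matching Algorithm}\label{sec:upper}

In this section, we show that Theorems~\ref{thm:ladder} and~\ref{thm:spread} are tight. We first bound the sensitivity of \eqref{eq:LP} to its lower bounds and then turn this bound into an algorithm.

\subsection{Sensitivity Analysis}

A margin $\zeta$ bounds the sum of the dual prices by $1/\zeta$. This is the source of the factor $1/\xi^*$ in \citet{zhang}. Under Assumption~\ref{as:spread} with $\kappa<\zeta$, we show that the sorted prices also have no large gaps. The largest price is then $O(\zeta^{-1/2})$, and the Euclidean norm is $O(\zeta^{-3/4})$. For $\zeta\le\kappa<2\zeta$, one price can separate from the rest, but only on a resource with a large lower bound.

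Fix $0<\zeta\le1/8$ and let $\theta=\theta(\zeta,\kappa)$. Let $\mathcal E$ be the set of all resources if $\kappa\ge2\zeta$, and let $\mathcal E=\{k:\ell_k\ge1-\theta-2\zeta\}$ otherwise. Define
\[
\|e\|_*^2=\sum_kc_k^2e_k^2,\qquad c_k=\zeta^{-1}\ \ (k\in\mathcal E),\qquad c_k=\zeta^{-3/4}\ \ (k\notin\mathcal E).
\]

\begin{theorem}\label{thm:sens}
Under Assumption~\ref{as:spread}, let $\mu$ be any distribution, let $\ell\le b\le\ell+\zeta\one$, and suppose that $b+\zeta\one$ is $\mu$-feasible. For every $e\ge0$, the difference $V_\mu(b-e)-V_\mu(b)$ is at most each of
\[
\text{\rm(i) }\ \|e\|_\infty/\zeta,\qquad
\text{\rm(ii) }\ 3\sqrt{V_\mu(b)}\,\|e\|_*,\qquad
\text{\rm(iii) }\ 3K^{3/2}\|e\|_2\ \text{ if }\kappa=0 .
\]
\end{theorem}

\begin{proof}
Write $V=V_\mu(b)\le1$. Let $x$ be optimal, and let $\alpha,\beta\ge0$ be optimal multipliers of the upper and lower constraints. Weak duality gives $V_\mu(b')\le V+\beta\cdot(b-b')$ for every $\mu$-feasible $b'$, so it suffices to bound $\beta\cdot e$. Taking $b'=b+\zeta\one$ gives
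\[
S:=\|\beta\|_1\le V/\zeta .
\]
This proves (i). It also proves (ii) when $\kappa\ge2\zeta$, so assume $\kappa<2\zeta$.

By complementary slackness, if $\beta_k>0$ then $x$ puts load exactly $b_k<u_k$ on $k$, and hence $\alpha_k=0$. Also, $x$ serves each type of positive probability only through channels that maximize the score $w_{ij}+\sum_k(\beta_k-\alpha_k)a_{ijk}$.

Sort the resources so that $\beta_1\ge\dots\ge\beta_K\ge\beta_{K+1}:=0$. Call $r$ a \emph{break} if $(1-\kappa)\beta_r>\beta_{r+1}+1$. Let $r$ be a break and $A=\{1,\dots,r\}$. A channel that uses $A$ scores at least $(1-\kappa)\beta_r$, and any other channel scores at most $1+\beta_{r+1}$. So every type that can use $A$ is served entirely in $A$. Let $\nu$ be the probability of these types. The loads of $x$ and the feasibility of $b+\zeta\one$ give, respectively,
\[
\sum_{k\in A}b_k\ge(1-\kappa)\nu,\qquad \sum_{k\in A}(b_k+\zeta)\le\nu .
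\]
Hence $r\zeta\le\kappa\nu$. Thus there is no break if $\kappa<\zeta$, and otherwise only $r=1$ can be a break. If it is, then $b_1\ge(1-\kappa)\zeta/\kappa=1-\theta-\zeta$, so resource $1$ lies in $\mathcal E$ and $\beta_1e_1\le Se_1\le\sqrt V\|e\|_*$.

Let $\beta'$ be $\beta$ with its first entry set to zero if $1$ is a break, and $\beta'=\beta$ otherwise. At an index $r$ that is not a break,
\[
\beta_r-\beta_{r+1}\le1+\kappa\beta_r\le1+2\zeta S\le3 .
\]
So the sorted entries of $\beta'$ descend from their maximum $\Lambda$ to $0$ in steps of at most $3$. Consequently $S\ge\sum_{q\ge0}(\Lambda-3q)_+\ge\Lambda^2/6$, and
\[
\|\beta'\|_2\le\sqrt{\Lambda S}\le6^{1/4}S^{3/4}\le2\sqrt V\zeta^{-3/4}.
\]
Therefore $\beta'\cdot e\le2\sqrt V\|e\|_*$, which completes (ii). If $\kappa=0$, then $\beta=\beta'$ and $\Lambda\le3K$, which gives (iii).
\end{proof}

\subsection{With Unknown Distribution and Unknown $\xi^*$}

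To profit from Theorem~\ref{thm:sens}, an algorithm must keep the Euclidean norm of its shortfall of order $\sqrt T$. Raising every lower bound by the same amount of order $\sqrt T$ would not do this. We give each resource a buffer matched to its own variance.

Given $\delta\in(0,1/2]$, set
\[
H=4\ln\frac T\delta,\qquad \eta=\frac{60H^{3/2}}{\sqrt T},\qquad n=\Big\lfloor\frac TH\Big\rfloor,\qquad v_k=\min\{\ell_k,1-\ell_k\}+\eta,\qquad s_k=\sqrt{v_kT}.
\]
Let $r_t\in\mathbb R^K$ have entries $r_{tk}=\sqrt{2v_kH/t}+H/t$ for $t\le n$, and let $r_t=0$ for $t>n$.

The algorithm has two stages. The first aims at the original lower bounds, relaxed by $r_t$ while the sample is small. The second repairs the shortfall that actually occurred, so we pay for its expected size and not for a high-probability bound on it. The second stage has only $T/H$ requests. Its own fluctuations are therefore $O(s_k)$ even at failure probability $e^{-H}$, and no logarithm enters the regret.

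\begin{algorithm}[ht]
\caption{Stage$(N,b)$}\label{alg:stage}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,N$}
\STATE Receive request $j_t$. Let $\hat p_t$ be the empirical distribution of this stage's requests $j_1,\dots,j_t$.
\STATE If $b-r_t$ is $\hat p_t$-feasible, compute an optimal solution $x^t$ for $V_{\hat p_t}(b-r_t)$, breaking ties as a function of $(\hat p_t,b,t)$ only, and draw $i_t=i$ with probability $x^t_{ij_t}$. Otherwise set $i_t={\perp}$.
\STATE Record the tentative consumption $X_{tk}=a_{i_tj_tk}$ and the tentative revenue $Y_t=w_{i_tj_t}$.
\STATE Serve the request through $i_t$, unless this would raise some load (over both stages) above $U_k$. In that case use $\perp$ and call the request \emph{blocked}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Two-stage allocation}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $T$, $L$, $U$, $\delta$
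\STATE Run Stage$(T-n,\ell)$, and set $d_k=\big((T-n)\ell_k-\sum_tX_{tk}\big)_+$ for each $k$.
\STATE Set $b_k=\ell_k+\min\{\eta/2,\ (d_k+7s_k)/n\}$ for each $k$, and run Stage$(n,b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{as:iid}--\ref{as:spread}, if $2\eta\le\xi\le1/8$, then Algorithm~\ref{alg:main} satisfies all constraints with probability at least $1-\delta/T$, and
\[
W_0-\E[\ALG]\le O\big(\sqrt{W_0}\;\Phi(\xi-\eta,\kappa)\big).
\]
If $\kappa=0$, the left side is also at most $O(K^{3/2}\sqrt T)$.
\end{theorem}
The proof is given in Appendix~\ref{app:alg}. Combining this with Section~\ref{sec:lower} gives the main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There are constants $\xi_0,C_1,K_0>0$ such that the following holds. Let $0<\xi\le\xi_0$, $\kappa\in[0,1]$ and $T\ge2$. Assume $T\ge C_1\xi^{-2}\ln^3T$, and if $\xi/2<\kappa<2\xi$ assume $T\ge C_1\xi^{-3}\ln^3T$. Then
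\[
\mathcal R(T,\xi,\kappa)=\Theta\big(\sqrt T\,\Phi(\xi,\kappa)\big).
\]
For $K\ge K_0$, the minimax regret over the instances of $\mathcal C(T,\xi,0)$ with at most $K$ resources is $\Theta(\sqrt T\min\{K^{3/2},\xi^{-3/4}\})$. Both statements remain true if the algorithm knows $p$, and if $W_0$ is replaced by $\E[W_R]$.
\end{theorem}

\textbf{Remark}:
\begin{enumerate}
\item The unknown-distribution theorems of \citet{zhang} have hypotheses that imply $\xi^*\ge\sqrt\varepsilon$ and $T\ge W_0=\Omega(\varepsilon^{-2}\ln(K/\varepsilon))$. For small $\varepsilon$ these imply the horizon conditions above. Theorem~\ref{thm:alg} then gives the competitive ratio
\[
1-O\Big(\varepsilon\,\Phi(\xi^*,\kappa)\big/\sqrt{\ln(K/\varepsilon)}\Big).
\]
For guaranteed delivery, this loss is smaller than their $\varepsilon/\xi^*$ by a factor of $(\xi^*)^{-1/4}\sqrt{\ln(K/\varepsilon)}$. Our revenue bound is in expectation and we solve a linear program for every request. Their revenue bound holds with high probability, needs few linear programs, and does not require Assumption~\ref{as:spread}.
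\item The ladder instance, and the instance of Theorem~\ref{thm:spread} for $\kappa\ge2\xi$, have $L_k\le T/2$, $U_k=T$ and $V_p(\ell+\xi^*\one)\ge1/4$. So they meet the small-request hypothesis of \citet{zhang} with $T=\Theta(\varepsilon^{-2}\ln(K/\varepsilon))$. Hence their general guarantee $O(\varepsilon/\xi^*)$ cannot be improved by more than a factor $O(\sqrt{\ln(1/\varepsilon)})$, even with one resource and a known distribution.
\item Treating $\xi^*$ as a constant, \citet{zhang} obtain regret logarithmic in $K$ and suggest that this is an advantage in guaranteed delivery with many advertisers. In that setting, however, $\xi^*\le1/K$. Take the ladder instance with $\xi=1/(4K)$, and split resource $0$ and the filler into equal copies until there are $K$ resources. The margin is still at least $\xi$, which is the largest possible order, and the regret is $\Omega(K^{3/4}\sqrt T)$.
\end{enumerate}

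\section{Conclusion}

We have determined, up to absolute constants, the cost of a small measure of feasibility when each channel uses one resource. The cost grows as $\xi^{-3/4}$ while the consumptions differ by at most the margin, and as $\xi^{-1}$ once they differ by a constant factor more. Every intermediate exponent occurs at $\kappa=\xi(1+\xi^a)$ for some $0\le a\le1/2$. Two questions remain open: whether the longer horizon required near $\kappa=\xi$ is necessary, and whether the same regret can be attained without solving linear programs.

\appendix

\section{Probabilistic Tools}\label{app:conc}

Besides Chebyshev's inequality, we use three classical results.

\begin{lemma}\label{lem:conc}\
\begin{enumerate}
\item[(i)] \citep{freedman} Let $M$ be a sum of martingale differences bounded by $1$ in absolute value, whose conditional variances sum to at most a constant $\Sigma$. Then $\E[M^2]\le\Sigma$ and $\PP(M>\sqrt{2\Sigma H}+H)\le e^{-H}$.
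\item[(ii)] (Hoeffding) The average of $t$ i.i.d.\ variables in $[0,1]$ falls more than $\sqrt{H/(2t)}$ below its mean with probability at most $e^{-H}$.
\item[(iii)] (Berry--Esseen) If a sum of i.i.d.\ variables in $[0,1]$ has variance $\Sigma>0$, then after standardization its distribution function is within $1/\sqrt\Sigma$ of the standard normal one.
\end{enumerate}
\end{lemma}
We also use that a variable in $[0,1]$ with mean $b$ has variance at most $\min\{b,1-b\}$.

\section{Proof of Lemma~\ref{lem:commit}}\label{app:commit}

For \eqref{eq:cost}, note that $y+2z\ge y+2(\Delta-y)_+=\Delta+|y-\Delta|$. This equals $F^*+|y-y^*|$ both when $y^*=\Delta$ and when $y\le y^*=B<\Delta$.

Let $N'$ and $B'$ be the counts among the first $\lfloor T/2\rfloor$ requests, and let $N''=N-N'$. By Chebyshev's inequality, $|N'-\E N'|\le\sigma$ with probability at least $1/2$. The variable $N''$ has variance at least $\sigma^2/2$ and is independent of the requests and decisions of the first half. By Lemma~\ref{lem:conc}(iii), there is a constant $p_0>0$ such that, for large $s_0$, each of the events
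\[
G_+=\{N''-\E N''\ge\sigma\},\qquad G_-=\{N''-\E N''\le-3\sigma\}
\]
has probability at least $4p_0$. Select $G_+$ if the rule accepted at least half of the first $B'$ bargains, and $G_-$ otherwise. With probability at least $2p_0$, the selected event occurs and $|N'-\E N'|\le\sigma$.

We have $\E B'\ge s/3$ and $\E B=s$, and both variances are at most $s$. For large $s_0$, therefore, $B'\ge s/4$ and $B\le2s$ with probability at least $1-p_0$. So all these events hold together with probability at least $p_0$.

Suppose they do. If $G_+$ was selected, then $N\ge\pi T$, so $y^*=0$, while $y\ge B'/2\ge s/8$. If $G_-$ was selected, then $\Delta\ge2s\ge B$, so $y^*-y=B-y\ge B'/2\ge s/8$. \qed

\section{Proof of Theorem~\ref{thm:ladder}}\label{app:ladder}

There are $3m+1\le4m\le\xi^{-1/2}$ resources. In this proof $i$ indexes the ladder and $k$ the leaves.

\paragraph{Step 1: the margin.}
Start from the baseline and send half of each backup type to its leaf. Per request, each leaf gains $\xi$ and ladder resource $2m$ loses $m\xi$. Next, move a further probability mass $f_i=(3m+1-i)\xi$ of rung $i$ up. This is possible because $f_i\le3m\xi\le\pi$. Resource $2m$ has net gain $f_{2m}-m\xi=\xi$, and resource $i$ with $1\le i<2m$ gains $f_i-f_{i+1}=\xi$. Resource $0$ receives at least $1/4$ from the filler. Hence $\xi^*\ge\xi$. A leaf can gain at most $2\xi+s/T$, so $\xi^*\le3\xi$.

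\paragraph{Step 2: a bound for every feasible allocation.}
Give ladder resource $i$ the price $i$, and each leaf the price $0$. The \emph{score} of a channel is its revenue plus the price of what it consumes. Let $\phi_j$ be the largest score available to type $j$. It is $i$ for rung $i$, attained by both channels. It is $0$ for own requests, $2m$ for backups, $m$ for bargains and $1$ for the filler. Put
\[
D=\sum_{t=1}^T\phi_{j_t}-\sum_iiL_i .
\]
The revenue of any allocation equals
\begin{equation}\label{eq:identity}
D-\sum_t\big(\phi_{j_t}-\text{score of the channel used at }t\big)-\sum_ii\,(\text{load}_i-L_i).
\end{equation}
The baseline uses only channels of largest score and meets every lower bound of positive price with equality in expectation. So $W_0\ge\E D$. The filler also gives $W_0\ge T/4$.

For each leaf $k$, apply Lemma~\ref{lem:commit} with $N$ counting its own requests and $B$ its bargains. This defines $\Delta_k,y_k^*,F_k^*$. Since $s=\sigma$, the integer $\Delta_k$ is the number of additional units that the leaf needs. Let the algorithm send $y_k$ bargains and $z_k$ backups to leaf $k$. If its allocation is feasible, then $y_k+z_k\ge\Delta_k$, and \eqref{eq:identity} and \eqref{eq:cost} give
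\begin{equation}\label{eq:algbound}
\ALG\le D-m\sum_k(y_k+2z_k)\le D-m\sum_kF_k^*-m\sum_k|y_k-y_k^*| .
\end{equation}

\paragraph{Step 3: a hindsight allocation.}
Let $G$ be the event that the count of every type is within $\xi T$ of its mean. By Chebyshev's inequality, $\PP(G^c)\le\sum_jTp_j/(\xi T)^2\le1/C$. Assume $G$. Then $\Delta_k\le\lceil\xi T\rceil\le2\xi T$, and each leaf has at least $\lceil\xi T\rceil$ backups. Send $y_k^*$ bargains and $\Delta_k-y_k^*$ backups to leaf $k$. Send all remaining requests other than rungs to their first channels. Every leaf now meets its lower bound.

Let $e_i$ be the load this places on ladder resource $i\ge1$, and let $\bar e_i$ be the corresponding expected load under the baseline. Then
\[
\sum_{i\ge1}|e_i-\bar e_i|\le2m\xi T+\sum_k\Delta_k\le4m\xi T .
\]
Let $n_i$ be the number of rung-$i$ requests. We send $g_i$ of them up and the rest to their second channel, where the integers $g_{2m},\dots,g_1$ are defined in turn by
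\[
g_i+(n_{i+1}-g_{i+1})+e_i=\lceil L_i\rceil,\qquad n_{2m+1}=g_{2m+1}=0 .
\]
For $i<2m$ we have $L_i=2\pi T+\bar e_i$, and so
\[
|g_i-\pi T|\le|g_{i+1}-\pi T|+\xi T+1+|e_i-\bar e_i| .
\]
For $i=2m$ we have $L_i=\pi T+\bar e_i$, and the same holds without the first two terms on the right. Summing gives $|g_i-\pi T|\le8m\xi T\le(\pi-\xi)T$. Hence $0\le g_i\le n_i$, so the allocation exists and is feasible. By \eqref{eq:identity} and $\sum_{i\le2m}i\le3m^2$,
\begin{equation}\label{eq:hind}
W_R\ge D-m\sum_kF_k^*-3m^2\qquad\text{on }G .
\end{equation}
The filler also gives $W_R\ge T/8$ on $G$.

\paragraph{Step 4: conclusion.}
We have $\sigma\ge\sqrt{T/(16m)}$, so $m$ and $\sigma$ exceed any given constant when $\xi_0$ is small. By Lemma~\ref{lem:commit}, the number of leaves with $|y_k-y_k^*|\ge\sigma/8$ has mean at least $p_0m$. This number is at most $m$, so it is at least $p_0m/2$ with probability at least $p_0/2$. In that case
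\[
m\sum_k|y_k-y_k^*|\ge\Gamma:=p_0m^2\sigma/16\ge p_0m^{3/2}\sqrt T/64 .
\]
Since $\phi_j\in[0,2m]$, we have $\operatorname{Var}D\le m^2T$, and so $\PP(D>W_0+\Gamma/2)=O(1/m)$. Choose $\xi_0$ and $C$ so that this probability and $\PP(G^c)$ are each at most $p_0/8$, and so that $3m^2\le\Gamma/2$.

With probability at least $p_0/4$, all three good events occur. If the algorithm's allocation is then feasible, \eqref{eq:algbound} and \eqref{eq:hind} give $\ALG\le\min\{W_0,W_R\}-\Gamma/2$. If it is not, then $\ALG=0\le\min\{W_0,W_R\}-T/8$. Both $\Gamma/2$ and $T/8$ are $\Omega(\sqrt T\xi^{-3/4})$. \qed

\section{Proof of Theorem~\ref{thm:spread}}\label{app:spread}

Replacing $\kappa$ by $\min\{\kappa,2\xi\}$ shrinks the class and replaces $\theta$ by $\min\{\theta,1/2\}$. So assume $\xi<\kappa\le2\xi$ and $\sqrt\xi\le\theta\le1/2$. Put
\[
\pi=\xi/\kappa=1-\theta,\qquad \sigma=\sqrt{\pi\theta T},\qquad s=(1-\kappa)\sigma/\kappa .
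\]
Then $\sigma\ge s_0$ and $\sigma/(4\xi)\le s\le T/\sqrt C$.

The single resource has $L=(1-\kappa)\pi T$. With probability $\theta$, a request has only the channel $\perp$. Otherwise it is \emph{servable}, and has a light channel with consumption $1-\kappa$ and revenue $1$, and a heavy channel with consumption $1$. There are two servable types. For bargains, which have probability $s/T$, the heavy channel earns $3/4$. For the other type it earns $1/2$. Using only light channels shows that $W_0=\pi T$. Using only heavy channels shows that $\xi^*=\kappa\pi=\xi$.

Apply Lemma~\ref{lem:commit} with $N$ counting the servable requests. Suppose the heavy channel is used for $y$ bargains and $z$ other requests. The load is at most $(1-\kappa)N+\kappa(y+z)$ and the revenue is at most $N-(y+2z)/4$. Both bounds are equalities if every servable request is served. The load bound is at least $L$ exactly when $y+z\ge\Delta$. By \eqref{eq:cost}, a feasible run therefore has
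\[
\ALG\le N-F^*/4-|y-y^*|/4 .
\]

Let $A=\sqrt{2/p_0}$. By Chebyshev's inequality and Lemma~\ref{lem:commit}, with probability at least $p_0/2$ we have both $|N-\pi T|\le A\sigma$ and $|y-y^*|\ge s/8$. Assume this. For large $C$ we get $\Delta\le As+1\le T/4\le N$. In hindsight we can thus serve every servable request, using the heavy channel for $y^*$ bargains and $\Delta-y^*$ others. Hence $W_R\ge N-F^*/4\ge N/2\ge T/8$. For small $\xi_0$ we also have $N\le W_0+4A\xi s\le W_0+s/64$.

It follows that $\ALG\le\min\{W_0,W_R\}-s/64$ if the run is feasible. The same holds if $\ALG=0$, because $s/64\le T/8$. Finally, $s=\Omega(\sqrt{\theta T}/\xi)$. \qed

\section{Proof of Proposition~\ref{prop:pairs}}\label{app:pairs}

Let $h=\lfloor\log_2(1/(16\xi))\rfloor\ge2$. There are two resources at each level $i=1,\dots,h$. Each resource at level $i$ has its own request type, of probability $2^{-i}/4$, with two channels. The up channel consumes one unit of that resource and earns nothing. For $i\ge2$, the down channel consumes one unit of both resources at level $i-1$ and earns nothing. For $i=1$, it consumes nothing and earns $1$. One further type, of probability $1/4$, can only consume a unit of the first resource at level $h$, and earns nothing. The remaining probability, at least $1/4$, goes to a filler that earns $1$ and consumes nothing.

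The baseline serves every request and splits the two-channel types equally. The lower bounds are its expected loads. Move a further mass $f_i=(2^{h-i+1}-1)\xi\le2^{-i}/8$ of each level-$i$ type up. Each resource gains $f_i-2f_{i+1}=\xi$, where $f_{h+1}=0$. So $\xi^*\ge\xi$.

Give level $i$ the price $2^{i-1}$, and define scores and $\phi_j$ as in Appendix~\ref{app:ladder}. Let $D$ be $\sum_t\phi_{j_t}$ minus the priced sum of the lower bounds. The up and down channels of each type have equal scores. As before, $W_R\le\max\{D,0\}$ and $W_0\ge\max\{\E D,T/4\}$.

The variable $\phi_{j_t}/2^{h-1}$ lies in $[0,1]$. It equals $1$ with probability at least $1/4$ and is at most $1/2$ with probability at least $1/4$, so its variance is $\Omega(1)$. By Lemma~\ref{lem:conc}(iii) and $2^h\ge1/(32\xi)$, we have $D\le\E D-c\sqrt T/\xi$ with probability at least $1/4$. Since also $c\sqrt T/\xi\le T/4$, the claim follows. \qed

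\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsection{Estimates on the Parameters}

Put $\zeta=\xi-\eta\ge\eta$, $\theta=\theta(\zeta,\kappa)$, $\Phi=\Phi(\zeta,\kappa)$, $\omega=V_p(\ell)$ and $\Psi=\Phi\sqrt\omega$. We must show that the regret is $O(\Psi\sqrt T)$. This is trivial if $W_0\le1$, so assume $W_0>1$. Then $\Psi\sqrt T\ge1$.

By \eqref{eq:basic}, $\sum_kv_k\le1$. Since $\xi\ge2\eta$ and $H>2$, we have $\xi\sqrt T\ge120$, $K\le T$ and $T\ge960^2H^3$. In particular $T/(2H)\le n\le T/2$. Next, $s_k\ge\sqrt{\eta T}\ge7H^{3/4}T^{1/4}\ge8H$. Using $H^{1/4}\le T^{1/12}$ and $1+\ln T\le6T^{1/6}$, we also get $H(1+\ln T)\le s_k$. Therefore
\begin{equation}\label{eq:relax}
\sum_tr_{tk}\le2\sqrt{2v_kHn}+H(1+\ln T)\le4s_k,\qquad H\le4s_k\le\frac{s_k^2}{2H}\le nv_k .
\end{equation}

Let $\rho=2$ if $\kappa\le1/2$, and $\rho=1/\xi$ otherwise. We claim that
\begin{equation}\label{eq:weights}
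\sum_kc_k^2v_k\le10\Phi^2,\qquad \rho K\le2\Phi^2 .
\end{equation}
If $\kappa\ge2\zeta$, both left sides are at most $\zeta^{-2}\le2\Phi^2$. If $\kappa<2\zeta$, then $\rho K\le2/\zeta\le2\Phi^2$. In this case each $k\in\mathcal E$ has $\ell_k>1/4$ and $v_k\le\theta+3\zeta$. So $|\mathcal E|\le3$, and the first sum is at most $\zeta^{-3/2}+3\zeta^{-2}(\theta+3\zeta)\le10\Phi^2$.

\subsection{One Stage}

The tentative variables $X_{tk}$ and $Y_t$ do not depend on which requests are blocked.

\begin{lemma}\label{lem:stage}
Fix $b$ with $\ell\le b\le\ell+\frac\eta2\one$, and let $n\le N\le T$. In Stage$(N,b)$:
\begin{enumerate}
\item[(a)] The program of step $t$ is infeasible with probability at most $Ke^{-H}$, and
\[
\E[Y_t]\ge V_p(b)-13\Psi/\sqrt t-Ke^{-H}.
\]
\item[(b)] There are variables $M_k$ with $\E[M_k^2]\le2Nv_k$ and $\PP(M_k>3\sqrt{Nv_kH})\le e^{-H}$ such that, if all $N$ programs are feasible, then $\sum_tX_{tk}\ge Nb_k-4s_k-M_k$.
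\item[(c)] For each $t\le N$, we have $\sum_{q\le t}X_{qk}\le tu_k+M'_k(t)$, where $\E[M'_k(t)]=0$ and $\E[M'_k(t)^2]\le tu_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x$ be optimal for $V_p(b)$. Let $\hat y_k$ be its loads when $p$ is replaced by $\hat p_t$, and let $e=(b-\hat y)_+$. Each $\hat y_k$ is an average of $t$ i.i.d.\ variables in $[0,1]$ whose mean lies in $[b_k,u_k]$. Scaled down to have mean $b_k$, these variables have variance at most $v_k$. Lemma~\ref{lem:conc}(i) gives
\begin{equation}\label{eq:e}
\E[e_k^2]\le v_k/t,\qquad\text{and}\qquad \PP(e_k>r_{tk})\le e^{-H}\ \text{ for }t\le n .
\end{equation}
Now \emph{trim} $x$: whenever $\hat y_k>u_k$, multiply the variables that use resource $k$ by $u_k/\hat y_k$, and move the freed mass to $\perp$. By Assumption~\ref{as:spread}, the new loads are $\min\{\hat y_k,u_k\}\ge b_k-e_k$. So the revenue $\tilde w$ of the trimmed solution satisfies $\tilde w\le V_{\hat p_t}(b-e)$. Also $\E\tilde w\le V_p(b)\le\omega$.

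We bound the revenue lost by trimming. Let $\omega_k$ be the part of $V_p(b)$ earned through channels that use $k$. Then $\omega_k\le\rho u_k$, because consumptions are at least $1/2$ if $\kappa\le1/2$, and $u_k\ge\xi$ in any case. Condition on one of the $t$ requests. It contributes at most $1$ to $t\hat y_k$, and the contribution of the others has mean and variance at most $tu_k$. So the conditional expectation of the trimmed fraction $(1-u_k/\hat y_k)_+$ is at most
\[
\min\Big\{1,\frac{1+\sqrt{tu_k}}{tu_k}\Big\}\le\frac2{\sqrt{tu_k}} .
\]
Summing over requests and resources, and using \eqref{eq:weights},
\begin{equation}\label{eq:trim}
V_p(b)-\E\tilde w\le\sum_k\frac{2\omega_k}{\sqrt{tu_k}}\le2\sum_k\sqrt{\frac{\rho\,\omega_k}t}\le2\sqrt{\frac{\rho K\omega}t}\le\frac{3\Psi}{\sqrt t}.
\end{equation}

If $t\le n$, then $e\le r_t$ with probability at least $1-Ke^{-H}$ by \eqref{eq:e}. The program of step $t$ is then feasible and has value at least $\tilde w$.

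If $t>n$, then $\sqrt{H/(2t)}\le\eta/2$. Take a solution showing that $\ell+\xi\one$ is $p$-feasible, evaluate it on $\hat p_t$, and trim it. By Lemma~\ref{lem:conc}(ii), with probability at least $1-Ke^{-H}$ its loads are at least $\ell_k+\xi-\eta/2\ge b_k+\zeta$. Then Theorem~\ref{thm:sens}(ii) applies to $\mu=\hat p_t$, and gives $\tilde w\le V+3\sqrt V\|e\|_*$ for $V=V_{\hat p_t}(b)$. Considering $V\le\tilde w$ and $V>\tilde w$ separately, we get $V\ge\tilde w-3\sqrt{\tilde w}\,\|e\|_*$. By Cauchy--Schwarz, \eqref{eq:weights} and \eqref{eq:e},
\begin{equation}\label{eq:sensloss}
3\,\E\big[\sqrt{\tilde w}\,\|e\|_*\big]\le3\sqrt{10\,\omega\Phi^2/t}\le10\Psi/\sqrt t .
\end{equation}

Given $\hat p_t$, the request $j_t$ has distribution $\hat p_t$. So $\E[Y_t\mid\hat p_t]$ is the value of the program if it is feasible, and $0$ otherwise. Since $\tilde w\le1$, part (a) follows from \eqref{eq:trim} and \eqref{eq:sensloss}.

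(b) Let $\mathcal G_t$ be generated by $\hat p_t$ and the pairs $(j_q,i_q)$ with $q>t$, and let $\mathcal G_0$ be generated by all the pairs. These $\sigma$-fields grow as $t$ decreases, and $X_{tk}$ is $\mathcal G_{t-1}$-measurable. Later choices depend on $j_1,\dots,j_t$ only through $\hat p_t$. By exchangeability, $j_t$ therefore has distribution $\hat p_t$ given $\mathcal G_t$.

Put $b_{tk}=(b_k-r_{tk})_+$ and $m_{tk}=\E[X_{tk}\mid\mathcal G_t]$. Feasibility of program $t$ is an event of $\mathcal G_t$, and on it $b_{tk}\le m_{tk}\le u_k$. On this event let $X'_{tk}=X_{tk}b_{tk}/m_{tk}\le X_{tk}$, with $0/0=0$. Off it let $X'_{tk}=b_{tk}$. Then $X'_{tk}\in[0,1]$ has conditional mean $b_{tk}$ and conditional variance at most $v_k+r_{tk}$. So $M_k=\sum_t(b_{tk}-X'_{tk})$ is a sum of martingale differences in reversed time. By \eqref{eq:relax}, its conditional variances sum to at most $2Nv_k$. Lemma~\ref{lem:conc}(i) and $H\le Nv_k$ give the two bounds on $M_k$. If all programs are feasible, then $\sum_tX_{tk}\ge\sum_tb_{tk}-M_k\ge Nb_k-4s_k-M_k$.

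(c) Take $M_k'(t)=\sum_{q\le t}(X_{qk}-m_{qk})$. We always have $m_{qk}\le u_k$, and the conditional variance of $X_{qk}$ is at most $m_{qk}$.
\end{proof}

\subsection{Both Stages}

We apply Lemma~\ref{lem:stage} to the first stage, and to the second stage conditionally on the first. From now on, time runs from $1$ to $T$, and $b$ is the target of the second stage.

\paragraph{Step 1: feasibility.}
Capacities are never exceeded. Except with probability $(T+2)Ke^{-H}\le\delta/T$, all programs are feasible and $M_k\le3\sqrt{Nv_kH}$ for all $k$ in both stages. Assume this. The first stage gives $d_k\le4s_k+3s_k\sqrt H$, so
\[
(d_k+7s_k)/n\le14\sqrt{TH}\cdot2H/T\le\eta/2 .
\]
Hence $nb_k=n\ell_k+d_k+7s_k$. Since $\sqrt{nv_kH}\le s_k$, the tentative load of the second stage is at least $nb_k-7s_k=n\ell_k+d_k$. The total tentative load is thus at least $L_k$. If no request is blocked at $k$, this is the actual load. Otherwise the actual load exceeds $U_k-1\ge L_k+\xi T-1\ge L_k$.

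\paragraph{Step 2: tentative revenue.}
If all first-stage programs are feasible, then $n(b_k-\ell_k)\le11s_k+|M_k|$, where $M_k$ comes from the first stage. This event fails with probability at most $1/T$, and $n(b_k-\ell_k)\le Tv_k$ always. So $n^2\E[(b_k-\ell_k)^2]=O(Tv_k)$. The vector $b+\zeta\one$ is $p$-feasible, so Theorem~\ref{thm:sens}(ii) and \eqref{eq:weights} give
\begin{equation}\label{eq:repair}
n\big(\omega-\E V_p(b)\big)\le3\sqrt\omega\;n\,\E\|b-\ell\|_*=O(\Psi\sqrt T).
\end{equation}
Together with Lemma~\ref{lem:stage}(a), this yields
\begin{equation}\label{eq:tent}
\sum_{t=1}^T\big(\omega-\E Y_t\big)_+=O(\Psi\sqrt T).
\end{equation}

\paragraph{Step 3: blocked requests.}
Let $\tau=\lceil\sqrt{\rho KT/\omega}\,\rceil$. By \eqref{eq:weights}, both $\tau\omega$ and $\rho KT/\tau$ are $O(\Psi\sqrt T)$. If $\tau\ge T$, then $W_0\le\tau\omega$ and we are done. So assume $\tau<T$, and let $Q$ be the number of requests blocked up to time $T-\tau$. We show that $\E Q\le2\rho KT/\tau$.

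Lemma~\ref{lem:stage}(c) extends to every $t\le T$ by adding the terms of the two stages, because the second has mean zero given the first.

Suppose $\kappa\le1/2$. Just before the first request is blocked at $k$, the tentative load of $k$ exceeds $U_k-1$. Each blocked request adds at least $1/2$ to it. Also $\tau u_k\ge\xi\sqrt T\ge2$. Using $(z-a)_+\le z^2/(4a)$ for $a>0$,
\[
\E Q\le\sum_k2\,\E\big(M_k'(T-\tau)-\tau u_k/2\big)_+\le\sum_k\frac{Tu_k}{\tau u_k}=\frac{KT}\tau .
\]
Suppose $\kappa>1/2$. Request $T-q$ can be blocked only if $M'_k(T-q)>qu_k$ for some $k$. By Chebyshev's inequality,
\[
\E Q\le\sum_{q\ge\tau}\sum_k\frac T{q^2u_k}\le\frac{2KT}{\xi\tau}=\frac{2\rho KT}\tau .
\]

\paragraph{Step 4: conclusion.}
The revenue is at least $\sum_{t\le T-\tau}Y_t-Q$. By Step 1, infeasible runs contribute at most $\delta$ to its expectation. So \eqref{eq:tent} and Step 3 give
\[
\E[\ALG]\ge(T-\tau)\omega-O(\Psi\sqrt T)-\E Q-\delta\ge W_0-O(\Psi\sqrt T).
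\]

Finally, let $\kappa=0$. Theorem~\ref{thm:sens}(ii) was used only for \eqref{eq:sensloss} and \eqref{eq:repair}. Using part (iii) and $\sum_kv_k\le1$ in its place bounds these two losses by $3K^{3/2}/\sqrt t$ and $O(K^{3/2}\sqrt T)$. Elsewhere we used only $\sqrt{\rho K\omega}\le\sqrt2\,\Psi$ and $\Psi\sqrt T\ge1$, and both hold for $\Psi=K^{3/2}$. So the proof also goes through with this value of $\Psi$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Upper bounds against $W_0$.}
Run Algorithm~\ref{alg:main} with $\delta=1/2$. For large $C_1$ we have $\eta\le\xi/2$, and $\eta\le\xi^{3/2}$ if $\xi/2<\kappa<2\xi$. We check that $\Phi(\xi-\eta,\kappa)=O(\Phi(\xi,\kappa))$. If $\kappa\le\xi/2$, then $\theta(\xi-\eta,\kappa)=0$. If $\kappa\ge2\xi$, then $\theta(\xi,\kappa)\ge1/2$. In the remaining case,
\[
\theta(\xi-\eta,\kappa)\le\theta(\xi,\kappa)+\eta/\kappa\le\theta(\xi,\kappa)+2\sqrt\xi ,
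\]
and the last term contributes $O(\xi^{-3/4})$. Both upper bounds now follow from Theorem~\ref{thm:alg} and $W_0\le T$.

\paragraph{Lower bounds against $\E[W_R]$.}
Since $W_R-\ALG\ge0$ always, Theorem~\ref{thm:ladder} gives $\E[W_R-\ALG]\ge c^2\sqrt T\xi^{-3/4}$ on an instance of $\mathcal C(T,\xi,0)\subseteq\mathcal C(T,\xi,\kappa)$. If the second term of $\Phi$ is the larger, then $\theta\ge\sqrt\xi$, and Theorem~\ref{thm:spread} gives $c^2\sqrt{\theta T}/\xi$. For at most $K$ resources, use the ladder instance with margin $\xi'=\max\{\xi,K^{-2}\}$, which is at most $\xi_0$ for $K\ge K_0$. It has at most $K$ resources, and $(\xi')^{-3/4}=\min\{K^{3/2},\xi^{-3/4}\}$. These bounds hold for algorithms that know $p$.

\paragraph{Comparing the benchmarks.}
Consider any instance of $\mathcal C(T,\xi,\kappa)$. By Theorem~\ref{thm:alg}, a feasible allocation exists with probability at least $1-1/T$. Use an optimal one when it exists, and assign every request to $\perp$ otherwise. For $p_j>0$, let $x_{ij}$ be the expected number of type-$j$ requests assigned to channel $i$, divided by $Tp_j$. This $x$ is feasible for $V_p(\ell-\one/T)$ and has value $\E[W_R]/T$. Theorem~\ref{thm:sens}(i) with $\zeta=\xi$ gives
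\[
\E[W_R]\le W_0+1/\xi .
\]
For large $C_1$ we have $1/\xi\le c^2\sqrt T/2$. So the upper bounds also hold against $\E[W_R]$, and the lower bounds also hold against $W_0$. \qed

\end{document}
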